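\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{argmin}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\Prox{{\rm Prox}}
\def\tO{\widetilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Sparse gradient steps on the ordered weighted $\ell_1$ norm ball in sublinear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On sparse data, a projected stochastic gradient method alters a few entries of its iterate and then projects. For an ordered weighted $\ell_1$ (OWL1) norm ball in $\Re^n$, the projection may change every entry, and existing methods for general weights spend at least order $n$ operations on it. We show that, for every weight vector, the iterates can be maintained with $\tO(n^{3/4})$ amortized operations per altered entry. The dependence on the tolerance is logarithmic, and the iterates are exact once the tolerance is below the distance between distinct magnitudes. For proximal steps the cost is $\tO(\sqrt n)$. We also prove, without complexity assumptions, that for almost every weight vector an exact method needs $\Omega(\sqrt n)$ arithmetic operations for either kind of step. Hence the proximal bound is optimal up to logarithmic factors, and the logarithmic cost known for the $\ell_1$ ball does not extend to OWL1 balls.
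\end{abstract}
\noindent
\textbf{Keywords:} ordered weighted $\ell_1$ norm ball, Euclidean projector, sparse updates, damped Newton method, arithmetic complexity

\medskip
\noindent
\textbf{AMS subject classifications:} 90C06, 90C25, 68P05, 68Q17

\section{Introduction}
Let $\lambda\in\Re^n$ satisfy $\lambda_1\ge\cdots\ge\lambda_n\ge0$ and $\lambda_1>0$, and let $|x|^\downarrow$ list the magnitudes of the entries of $x$ from largest to smallest. The ordered weighted $\ell_1$ (OWL1) norm and its ball of radius $\tau>0$ are
\[
\kappa_\lambda(x)=\inprod{\lambda}{|x|^\downarrow},\qquad \Delta_\tau=\{x\in\Re^n\mid\kappa_\lambda(x)\le\tau\}.
\]
We write $\Pi_{\Delta_\tau}$ for the Euclidean projector onto $\Delta_\tau$, and $\Prox_\mu(b)=\argmin_x\{\mu\kappa_\lambda(x)+\frac12\norm{x-b}^2\}$ for $\mu\ge0$. Our subject is the pair of recursions
\begin{equation}\label{eq:rec}
x^{j+1}=\Pi_{\Delta_\tau}(x^j+b^j),\qquad x^{j+1}=\Prox_{\mu_j}(x^j+b^j),
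\end{equation}
where $b^j$ is sparse and is revealed only after a few entries of $x^j$ have been read. These are the iterations of a stochastic gradient method for a linear model with sparse features. We ask whether a step of \eqref{eq:rec} can take less time than writing down $x^{j+1}$.

The cost of a single evaluation is well understood. The proximal mapping, which underlies the SLOPE estimator, reduces to sorting and isotonic regression \cite{Bogdan,Zeng}. For the projector, Zeng and Figueiredo \cite{Zeng} used root finding, and Davis \cite{Davis} gave an exact $O(n\log n)$ algorithm. Li and Li \cite{LiLi} designed a finitely terminating semismooth Newton method and described the generalized Jacobian. More recently, Wu and Ding \cite{WuDing} placed the problem in a general root-finding framework, and faster methods were found for top-$k$-sum constraints \cite{Roth,Pan}. Each of these methods passes through the whole vector at every call.

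For the $\ell_1$ norm much more is possible. Duchi et al.\ \cite{Duchi} carry out a projected step in $O(\log n)$ time per nonzero of $b^j$, and lazy updates are standard for separable penalties \cite{Langford,Lipton}. These methods use the fact that all untouched entries are shrunk by a common rule. With general weights, an entry is shrunk according to its rank, and altering one entry can change the ranks of all the others. Entries also collide and then stay tied. We know of no earlier $o(n)$ bound for either recursion that covers all weights with a logarithmic dependence on the accuracy.

In this paper, we obtain such bounds. Per entry read or altered, the amortized cost is $\tO(n^{3/4})$ for projected steps (Theorem \ref{thm:proj}) and $\tO(\sqrt n)$ for proximal steps (Theorem \ref{thm:prox}). For almost every $\lambda$, exact algorithms need $\Omega(\sqrt n)$ arithmetic operations in both cases (Theorem \ref{thm:lower}). This determines the exponent for proximal steps and leaves a gap for projected steps. When ranks drift slowly, we reduce $3/4$ to $2/3$. We also show that going below $2/3$ would answer online queries about an $N\times N\times N$ tensor in polynomially less than $N^3$ time. As discussed in \cite{LiLi}, the two mappings are usually regarded as computationally equivalent. That equivalence, however, uses the value of the norm, and in our setting this value is the expensive part.

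We take the Newton step from \cite{LiLi} and add two ingredients. The first is a damping rule, similar in spirit to Dikin's \cite{Dikin}, which excludes collisions without examining individual entries. The second is a way to maintain the Newton slope $\lambda^TH\lambda$, and its versions with shifted weights, as the generalized Jacobian $H$ changes. Balancing deferred updates against fast convolution goes back to Reif and Tate \cite{Reif}. Our lower bound uses the classical transcendence degree argument for computation with preprocessing (\cite{Winograd}, \cite[Chapter 5]{BCS}). The analogous $\Omega(\sqrt n)$ bound for dynamic convolution is due to Frandsen, Hansen and Miltersen \cite{FHM}.

Section \ref{sec:pre} fixes the computational model. Section \ref{sec:alg} presents the algorithm, proves its accuracy and settles the proximal case. The Newton step is computed in Section \ref{sec:jac}, and lower bounds are the topic of Section \ref{sec:lower}. Section \ref{sec:con} concludes, and the tensor reduction is proved in the Appendix.

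Throughout, $[N]=\{1,\ldots,N\}$ and $C=\{x\in\Re^n\mid x_1\ge\cdots\ge x_n\ge0\}$. We put $\lambda_i=0$ for $i\notin[n]$. Logarithms are natural, and $\log^+t=\log\max\{1,t\}$. From now on, $\tO$ hides only powers of $\log n$, and the dependence on the tolerance is displayed.

\section{Preliminaries}\label{sec:pre}
We first break \eqref{eq:rec} into elementary requests.

\begin{definition}
A vector $x\in\Re^n$ is initially zero. It receives a sequence of $T$ requests, each of which must be served before the next is revealed:
\begin{enumerate}
\item {\sc Add}$(i,\alpha)$ replaces $x_i$ by $x_i+\alpha$;
\item {\sc Read}$(i)$ returns $x_i$;
\item {\sc Prox}$(\mu)$ replaces $x$ by $\Prox_\mu(x)$;
\item {\sc Project}$(\tau)$ replaces $x$ by $\Pi_{\Delta_\tau}(x)$.
\end{enumerate}
A vector $x$ is $\epsilon$-separated if any two of the numbers $0,|x_1|,\ldots,|x_n|$ are equal or differ by at least $\epsilon$. A sequence is $\epsilon$-separated if $x$ is $\epsilon$-separated after every request.
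\end{definition}

Ties are allowed, so every finite sequence is $\epsilon$-separated for some $\epsilon>0$. Requests may depend on earlier answers, and $x$ always denotes the exact result of the requests actually issued. Let $R$ be the sum of $|\alpha|$ over all {\sc Add} requests. For a tolerance $\epsilon>0$, we set
\[
\ell=1+\log^+(R/\epsilon).
\]

We work in the usual real-number model, where arithmetic operations $+,-,\times,/$, comparisons and memory accesses have unit cost. The following fact is a restatement of fast polynomial multiplication in one or two variables.

\begin{proposition}[{\cite[Chapter 8]{vzGG}}]\label{prop:fft}
Let $f$ and $g$ be real arrays on $\mathbb Z^2$, each supported in a rectangle of size $O(m_1)\times O(m_2)$. Then the correlation $p\mapsto\sum_if(i)g(i+p)$ can be computed in $\tO(m_1m_2)$ operations.
\end{proposition}

We also use some standard convex analysis. Both $\Prox_\mu$ and $\Pi_{\Delta_\tau}$ are nonexpansive and commute with signed permutations. We have $y=\Prox_\mu(z)$ if and only if $z-y\in\mu\,\partial\kappa_\lambda(y)$. Finally, $y=\Pi_{\Delta_\tau}(z)$ if and only if there is $\mu\ge0$ with
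\begin{equation}\label{eq:kkt}
y=\Prox_\mu(z),\qquad\kappa_\lambda(y)\le\tau,\qquad\mu(\kappa_\lambda(y)-\tau)=0.
\end{equation}

\section{A damped Newton algorithm for (\ref{eq:rec})}\label{sec:alg}
The algorithm maintains an implicit vector $z$ that approximates $x$. We first express both mappings through two simple transformations of $z$. We then show how to apply these transformations without visiting every entry.

\subsection{A reformulation in terms of groups}
Collect the nonzero entries of $z$ into \emph{groups} of equal magnitude. Group $a$ occupies an interval $I_a$ of ranks in $|z|^\downarrow$ and has \emph{level} $v_a$, where $v_1>\cdots>v_q>v_{q+1}:=0$. Its \emph{gap} and its \emph{speed} are
\[
g_a=v_a-v_{a+1},\qquad s_a=\frac1{|I_a|}\sum_{i\in I_a}\lambda_i .
\]
A \emph{move} of length $t\ge0$ replaces each $v_a$ by $v_a-ts_a$ and keeps the signs. Since $s_1\ge\cdots\ge s_q\ge0$, no gap grows. The move is \emph{admissible} if no gap becomes negative.

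In matrix form, a move subtracts $tH\lambda$ from $|z|^\downarrow$, where $H$ averages over each $I_a$ and vanishes on the remaining ranks. This matrix is the element of the generalized Jacobian of the projector onto $C$ that is used in \cite{LiLi}. We set
\[
M(z)=\lambda^TH\lambda=\sum_a|I_a|s_a^2,
\]
which is positive when $z\ne0$.

To \emph{pool} the gap $g_a$ with $a<q$ is to unite groups $a$ and $a+1$ at the mean of their entries' magnitudes. To pool $g_q$ is to set the last group to zero. For $z\in C$, the result is the average of $Pz$ over all permutations $P$ of the two groups, or over all sign changes $P$ of the last group. Hence pooling increases neither $\kappa_\lambda(z)$ nor $\norm z_1$. It displaces $z$ by at most $\sqrt n\,g_a$ and decreases no other gap.

The next two lemmas are forms of the known fact that groups only merge along the proximal path; see \cite{Bach} and \cite[Proposition 2.4]{Davis}. We prove the versions that we need.

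\begin{lemma}\label{lem:move}
Let an admissible move of length $t$ take $z$ to $z'$. Then
\[
\kappa_\lambda(z')=\kappa_\lambda(z)-tM(z),\qquad\Prox_{t+\mu}(z)=\Prox_\mu(z')\quad\forall\,\mu\ge0.
\]
If $\kappa_\lambda(z')\ge\tau$, then also $\Pi_{\Delta_\tau}(z)=\Pi_{\Delta_\tau}(z')$.
\end{lemma}
\begin{proof}
We may assume $z\in C$. Then $z'=z-tH\lambda\in C$, which gives the first identity.

Let $y=\Prox_\mu(z')$. The rearrangement inequality gives $\norm{|y|^\downarrow-z'}\le\norm{y-z'}$, so $y\in C$ by uniqueness of the minimizer. The matrix $H$ is the average of the signed permutations that fix $z$. They all fix $z'$, and hence $y$, so $Hy=y$. It follows that $\inprod{H\lambda}{y}=\kappa_\lambda(y)$. Moreover, $\inprod{H\lambda}{w}\le\kappa_\lambda(w)$ for every $w$, because $H\lambda$ is an average of signed permutations of $\lambda$. Thus $H\lambda\in\partial\kappa_\lambda(y)$, and convexity of the subdifferential yields
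\[
z-y=tH\lambda+(z'-y)\in(t+\mu)\,\partial\kappa_\lambda(y).
\]
This is the second identity. If $\kappa_\lambda(z')\ge\tau$, then $\Pi_{\Delta_\tau}(z')$ has norm $\tau$, and the last claim follows from \eqref{eq:kkt}.
\end{proof}

\begin{lemma}\label{lem:pool}
Let $\Phi$ be $\Prox_\mu$ or $\Pi_{\Delta_\tau}$, and suppose that $\Phi(z)$ is $\epsilon$-separated. If $z'$ is obtained from $z$ by pooling a gap smaller than $\epsilon$, then $\Phi(z')=\Phi(z)$.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, it suffices to treat $y=\Prox_\mu(z)$, and we may assume $z\in C$. Apply Lemma \ref{lem:move} repeatedly, regrouping whenever a gap reaches zero. This shows that $y$ is reached from $z$ by at most $n+1$ admissible moves. None of the differences $z_i-z_{i+1}$, with $z_{n+1}=0$, increases along the way. So the difference in $y$ at the pooled gap lies in $[0,\epsilon)$, and by separation it is zero.

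Consequently, each $P$ in the average defining $z'$ fixes $y$, and $Pz-y=P(z-y)\in\mu\,\partial\kappa_\lambda(y)$. Averaging over $P$ gives $z'-y\in\mu\,\partial\kappa_\lambda(y)$.
\end{proof}

\subsection{A damped Newton method with deferred updates}
Apart from moves, we change the list of groups only by three kinds of \emph{edits}: removing an entry from its group, inserting an entry as a new group at its place in the order, and pooling a gap. An insertion may create a gap equal to zero, which will be pooled before the next move.

\subsubsection{Storage of the iterate}\label{subsec:store}
A \emph{run} $\beta$ is a list of consecutive groups. Its \emph{position} is the number of entries in the groups preceding it. An edit changes the position of a run that it does not touch by at most one.

Suppose that $\beta$ has $m$ entries. Let $z_\beta\in\Re^m$ be their sorted magnitudes, let $H_\beta$ be the corresponding diagonal submatrix of $H$, and put
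\[
\lambda^{(p)}=(\lambda_{p+1},\ldots,\lambda_{p+m})^T .
\]
A move of length $t$, made while $\beta$ has position $p$, subtracts $tH_\beta\lambda^{(p)}$ from $z_\beta$.

Fix an integer $1\le k\le\sqrt n$ and let $L=\lceil n/k\rceil\ge k$. We partition the groups into runs called \emph{blocks}, each of which has at most $L$ entries or is a single group. Greedy packing gives $O(k)$ blocks, since any two adjacent blocks then have more than $L$ entries together. We repartition in this way after every $k$ edits.

The gaps are divided into classes. The gaps inside one block form a class. All remaining gaps, one below each block, form the \emph{outer} class. To \emph{inspect} a class is to record the current value of each of its gaps as a reference value $\bar g_a$. When the references are positive, the \emph{load} of the class is
\begin{equation}\label{eq:load}
\sum_a\frac{\bar g_a-g_a}{\bar g_a},
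\end{equation}
with the sum taken over the class. Each class stores its load and its smallest reference. The load is zero just after an inspection.

Call a group \emph{large} if it has more than $k$ entries, and \emph{small} otherwise. We store explicitly the levels of all large groups and of the first and last group of each block. There are $O(L)$ such groups, and prefix sums of $\lambda$ give the speed of each in $O(1)$ operations. A block with more than $L$ entries is a single large group and needs nothing further.

To \emph{build} any other block $\beta$, we inspect its class, store $\bar z_\beta=z_\beta$, and set $h_\beta(p)=0$ for the $2k+1$ positions $p$ within $k$ of the current one. The block cannot leave this range before the next repartition. Afterwards, $h_\beta(p)$ accumulates the lengths of the moves made at position $p$, so that
\begin{equation}\label{eq:decode}
z_\beta=\bar z_\beta-H_\beta\sum_ph_\beta(p)\lambda^{(p)}.
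\end{equation}
The load of the block has the form $\inprod{c}{\bar z_\beta-z_\beta}$, where $c$ is found from the references in $O(L)$ operations. A move at position $p$ therefore raises the load at the rate
\begin{equation}\label{eq:rate}
\rho_\beta(p)=\inprod{H_\beta c}{\lambda^{(p)}}.
\end{equation}
We tabulate these $2k+1$ rates when the block is built. If some reference is zero we omit the table, since that block will be replaced before the next move.

To perform an edit, we evaluate \eqref{eq:decode} for the at most two blocks involved. We cut them so that the groups being changed or inserted are blocks by themselves, and make the change. We then build the $O(1)$ resulting blocks, update the positions of the others, and inspect the outer class. Thus there are always $O(k)$ blocks, and \emph{every gap that an edit creates, alters or transfers to another class is inspected at once}. In particular, the differences $\bar g_a-g_a$ are caused by moves alone and are nonnegative.

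\begin{lemma}\label{lem:cost}
After $O(n)$ initial operations, each of the following costs $\tO(n/k)$ amortized operations: reading an entry, rebuilding a block, inspecting the outer class, performing an edit, finding the rates of all loads, and making a move.
\end{lemma}
\begin{proof}
The sum in \eqref{eq:decode} and the table \eqref{eq:rate} are correlations of length $O(L)$, and multiplication by $H_\beta$ costs $O(L)$. By Proposition \ref{prop:fft}, a block can be evaluated and built in $\tO(L)$ operations. A repartition costs $\tO(n)$, which is $\tO(L)$ per edit.

Each entry stores its sign and finds its group through a union--find structure, with one extra set for the zero entries. An inserted entry receives a fresh node, and the structure is renewed at each repartition. Each group points to its block. The block involved in an insertion is located from the explicit levels in $O(k)$ operations.

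The outer gaps and the rate of their load depend only on explicitly stored groups. The other rates are looked up in the tables. A move updates $O(L)$ explicit levels, $O(k)$ loads, and one value of $h_\beta$ in each block.
\end{proof}

\subsubsection{The method and its convergence}
A {\sc Read} request returns the corresponding entry of $z$. For {\sc Add}$(i,\alpha)$, we read $z_i$, remove it if it is nonzero, insert $z_i+\alpha$ if that is nonzero, and execute Step 4 below once. The other two requests are served as follows.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm {\sc Dn}: A damped Newton algorithm for {\sc Prox}$(\mu)$ and {\sc Project}$(\tau)$}\\[4pt]
Repeat the following steps.
\begin{description}
\item[Step 1.] Stop if $z=0$. Otherwise set $d=\mu$ for {\sc Prox}, and
\[
d=\max\{0,\kappa_\lambda(z)-\tau\}/M(z)
\]
for {\sc Project}. Stop if $d=0$.
\item[Step 2.] (Damping) Make the longest move, of length $t\le d$, that keeps every load at most $1/2$. For {\sc Prox}, replace $\mu$ by $\mu-t$.
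\item[Step 3.] Inspect every class whose load equals $1/2$. For the class of a block, do so by rebuilding the block.
\item[Step 4.] While some gap has a reference smaller than $\epsilon$, pool that gap.
\end{description}}}
\medskip

For {\sc Project}, the number $d$ is the length of the semismooth Newton step of \cite{LiLi}, taken from multiplier zero with input $z$. Step 2 takes the place of the line search.

\begin{theorem}\label{thm:conv}
On any sequence of $T$ requests, the algorithm makes at most $3T$ edits, at most $12T\ell$ inspections in Step 3, and at most $13T\ell$ moves. After every request,
\[
\norm{z-x}\le T\sqrt n\,\epsilon .
\]
If the sequence is $\epsilon$-separated, then $z=x$ after every request.
\end{theorem}
\begin{proof}
Before each move, Step 4 has ensured that all references are at least $\epsilon$. The terms of \eqref{eq:load} are nonnegative, so throughout the move
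\begin{equation}\label{eq:half}
g_a\ge\bar g_a/2\ge\epsilon/2\qquad\forall\,a .
\end{equation}
Hence all moves are admissible. Neither moves nor poolings increase $\norm z_1$, so every gap is at most $R$. There are at most $T$ removals and $T$ insertions. A pooling lowers the number of groups, which only insertions raise. So there are at most $T$ poolings, and at most $3T$ edits in all.

To count inspections, consider the potential
\[
\Psi=\sum_a\log^+(2g_a/\epsilon).
\]
It starts at zero, and each term lies in $[0,\ell]$. An edit creates or enlarges at most two gaps, and a move enlarges none. The total increase of $\Psi$ is therefore at most $6T\ell$. Suppose that a class is inspected in Step 3. By \eqref{eq:half}, since its previous inspection the moves have lowered its terms of $\Psi$ by
\[
\sum_a\log\frac{\bar g_a}{g_a}\ \ge\ \sum_a\frac{\bar g_a-g_a}{\bar g_a}=\frac12 .
\]
No decrease is counted twice, because the references are then reset. Thus Step 3 makes at most $12T\ell$ inspections.

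A move with $t<d$ is followed by such an inspection. A move with $t=d$ is the last one of its request. Indeed, it gives $\mu=0$ or $\kappa_\lambda(z)=\tau$, and pooling does not increase the norm. This proves the bound on the number of moves.

While Algorithm {\sc Dn} runs, define its target as $\Pi_{\Delta_\tau}(z)$ or as $\Prox_\mu(z)$, using the current $z$ and $\mu$. At termination, $z$ equals the target. By Lemma \ref{lem:move}, moves do not change the target. By nonexpansiveness, a pooling changes it by at most $\sqrt n\,\epsilon$. A pooling during {\sc Add} displaces $z$ by at most the same amount. Since every request acts on $x$ as a nonexpansive map, these errors at worst add up, and their total is at most $T\sqrt n\,\epsilon$.

Finally, let the sequence be $\epsilon$-separated, and assume inductively that $z=x$ before a request. During {\sc Add}, only gaps equal to zero are pooled. During {\sc Prox} or {\sc Project}, the initial target is the next exact iterate, which is $\epsilon$-separated. Lemmas \ref{lem:move} and \ref{lem:pool} show that the target never changes. In both cases $z=x$ afterwards.
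\end{proof}

For {\sc Prox}, Step 1 is trivial. Taking $k=\lfloor\sqrt n\rfloor$ in Lemma \ref{lem:cost} and Theorem \ref{thm:conv} gives our first complexity bound.

\begin{theorem}\label{thm:prox}
For every $\lambda$ and $\epsilon>0$, any $T$ requests {\sc Add}, {\sc Read} and {\sc Prox} can be served deterministically, with the accuracy stated in Theorem \ref{thm:conv}, in $\tO(n+T\ell\sqrt n)$ operations.
\end{theorem}

\section{Generalized Jacobians and shifted weights}\label{sec:jac}
For {\sc Project}, we still need $\kappa_\lambda(z)$ and $M(z)$. Both are sums over the groups, and the large groups can be summed directly in $O(L)$ operations. For a run $\beta$, let $\widehat H_\beta$ be obtained from $H_\beta$ by setting the rows of the large groups to zero, and define
\[
G_\beta(p,p')=\inprod{\lambda^{(p)}}{\widehat H_\beta\lambda^{(p')}} .
\]
This function depends only on $\lambda$ and on the sizes of the groups of $\beta$. In particular, moves do not affect it.

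The small groups of a block $\beta$ at position $p$ contribute $G_\beta(p,p)$ to $M(z)$. By \eqref{eq:decode} and the identity $\widehat H_\beta H_\beta=\widehat H_\beta$, their contribution to $\kappa_\lambda(z)$ is
\begin{equation}\label{eq:norm}
\inprod{\lambda^{(p)}}{\widehat H_\beta\bar z_\beta}-\sum_{p'}h_\beta(p')\,G_\beta(p,p').
\end{equation}
The first term can be tabulated together with \eqref{eq:rate}. Suppose that the $(2k+1)^2$ relevant values of $G_\beta$ are also supplied whenever a block is built. Then Step 1 costs $O(n/k+k^2)$. The rest of this section shows how to supply them.

\begin{lemma}\label{lem:table}
Let $S\ge k$ and let $\beta$ have at most $S$ entries. The values $G_\beta(p,p+r)$, for $|r|\le2k$ and for $p$ in an interval of length $O(S)$, can be computed in $\tO(kS)$ operations.
\end{lemma}
\begin{proof}
Put $Q(i,j)=\lambda_i\lambda_{i+j}$. Since only small groups remain in $\widehat H_\beta$, we have
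\[
G_\beta(p,p+r)=\sum_i\sum_{|j|<k}(\widehat H_\beta)_{i,i+j}\,Q(i+p,\,j+r),
\]
where entries outside the matrix are zero. This is a correlation of two arrays of size $O(S)\times O(k)$, so Proposition \ref{prop:fft} applies.
\end{proof}

Applying Lemma \ref{lem:table} to a whole block would cost $\tO(kL)=\tO(n)$. We therefore apply it to shorter runs and keep the results across repartitions.

\begin{proposition}\label{prop:gram}
Let $S\ge k$ be an integer. There is a data structure which, given a run $\beta$ at position $p_0$, returns all $G_\beta(p,p')$ with $|p-p_0|\le k$ and $|p'-p_0|\le k$. It uses $\tO(kS)$ operations per query or edit, and $\tO(nk)$ further operations per restart. A restart occurs only if, since the previous restart, some group has changed position by more than $S$ without being edited.
\end{proposition}
\begin{proof}
Keep a second partition of the groups, independent of the blocks, into runs called \emph{chunks}. Each chunk has at most $S$ entries or is a single group. If it has more than $S$ entries, it is a large group and its function $G$ is zero. Place the chunks, in order, at the leaves of a balanced binary tree.

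A node represents the run $\beta$ formed by its chunks. Let $W_\beta$ be the set of integers $p$ such that placing $\beta$ at position $p$ would put each of its chunks within $2S$ of the position where that chunk was created. This set is an interval with at most $4S+1$ elements. The node stores its number of entries, the interval $W_\beta$, and the values $G_\beta(p,p+r)$ for $p\in W_\beta$ and $|r|\le2k$. None of these data depends on the current position of $\beta$.

Lemma \ref{lem:table} provides the data for a leaf. If $\beta$ consists of a run $\beta'$ with $m$ entries followed by a run $\beta''$, then
\begin{equation}\label{eq:concat}
W_\beta=W_{\beta'}\cap(W_{\beta''}-m),\qquad
G_\beta(p,p')=G_{\beta'}(p,p')+G_{\beta''}(p+m,p'+m).
\end{equation}
So a node is computed from its children in $O(kS)$ operations.

For an edit, we cut the chunks involved just as we cut the blocks. This deletes and creates $O(1)$ leaves and changes $O(\log n)$ other nodes, rebalancing included. The cost is $\tO(kS)$.

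The root has position zero. Its interval therefore contains all integers of $[-S,S]$ exactly when every chunk is within $S$ of the position where it was created. If this fails after an edit, we \emph{restart}: we pack the groups greedily into $O(1+n/S)$ new chunks and recompute the tree, in $\tO(kS+nk)$ operations. Any group of the offending chunk has the property in the statement.

At the time of a query, the interval of every node thus contains all positions within $S\ge k$ of its current one. The queried run is a concatenation of $O(\log n)$ nodes and at most two parts of chunks. We apply Lemma \ref{lem:table} to those parts and add the results by \eqref{eq:concat}.
\end{proof}

\begin{theorem}\label{thm:proj}
For every $\lambda$ and $\epsilon>0$, any $T$ requests of the four kinds can be served deterministically, with the accuracy stated in Theorem \ref{thm:conv}, in $\tO(n+T\ell\,n^{3/4})$ operations.
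\end{theorem}
\begin{proof}
By Theorem \ref{thm:conv}, Step 1 is executed $O(T\ell)$ times, each at cost $O(n/k+k^2)$. An edit builds $O(1)$ blocks, an inspection in Step 3 builds at most one, and a repartition builds $O(k)$ after $k$ edits. Hence $O(T\ell)$ blocks are built, each with one query to Proposition \ref{prop:gram}. Let $\nu$ be the number of restarts. By Lemma \ref{lem:cost} and $k\le S$, the total cost is
\begin{equation}\label{eq:total}
\tO\big(n+T\ell\,(n/k+kS)+\nu nk\big).
\end{equation}
Each restart requires more than $S$ new edits, so $\nu\le3T/S$. Now take $k=\lfloor n^{1/4}\rfloor$ and $S=\lceil\sqrt n\rceil$.
\end{proof}

The bound on $\nu$ allows successive edits to push a group in the same direction. The exponent improves when ranks drift at the rate of a random walk. Call a sequence \emph{slow} if the following holds with a fixed constant $c\ge1$. Whenever a set of entries remains a group of $x$ and receives no {\sc Add} during at most $n^{2/3}$ consecutive requests, its position varies by at most $cn^{1/3}$ in that period.

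\begin{corollary}\label{cor:slow}
A slow $\epsilon$-separated sequence can be served exactly in $\tO(n+T\ell\,n^{2/3})$ operations.
\end{corollary}
\begin{proof}
Take $k=\lfloor n^{1/3}\rfloor$ and $S=\lceil cn^{1/3}\rceil+2$. We have $z=x$ between requests, and within one request the position of an unedited group varies by at most one. So each restart requires more than $n^{2/3}$ new requests. Insert $\nu\le T/n^{2/3}$ in \eqref{eq:total}.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, we give the algorithm more power. It may begin with any finite list of real constants, depending arbitrarily on $\lambda$, $\tau$ and $T$. Every other number that it stores or returns must be a rational number, an argument of a request, or the result of applying $+,-,\times,/$ to earlier numbers. Only these arithmetic operations are counted. Preprocessing, comparisons and memory are free.

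We assume that the weights are algebraically independent over $\mathbb Q$. This holds for almost every $\lambda\in C$. In particular, it holds with probability one for the sorted Gaussian magnitudes used as weights in the experiments of \cite{LiLi}.

\begin{theorem}\label{thm:lower}
Let $n\ge36$, $T\ge2n$ and $\tau>0$, and let $\lambda_1,\ldots,\lambda_n$ be algebraically independent. Put $\epsilon=\tau/(6n^2\lambda_1)$. For every algorithm there is an $\epsilon$-separated sequence of at most $T$ requests {\sc Add}, {\sc Read} and {\sc Project}$(\tau)$, with $\ell=O(\log T)$, on which it either returns an inexact answer or performs $\Omega(T\sqrt n)$ arithmetic operations. The same holds with {\sc Prox} in place of {\sc Project}.
\end{theorem}
\begin{proof}
Let $\delta=2\epsilon$ and $N=\lfloor\sqrt n\rfloor-1$, so that $1+N+N^2\le n$ and $\tau=3n^2\lambda_1\delta$. First set $x_1=2n^2\delta$, and give $N^2$ other entries $f_1,\ldots,f_{N^2}$ the values $f_j=(N^2+1-j)\delta$. Reserve $N$ further entries, which for now are zero. Then repeat the following round of $6N$ requests $\lfloor(T-n)/(6N)\rfloor$ times.
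\begin{enumerate}
\item For $s=1,\ldots,N$, raise the $s$th reserved entry to $(N^2+s)\delta$, and issue {\sc Add}$(1,\xi_s)$, {\sc Project}$(\tau)$ and {\sc Read}$(1)$.
\item Read $f_N,f_{2N},\ldots,f_{N^2}$.
\item Return the reserved entries to zero by $N$ {\sc Add} requests.
\end{enumerate}
We choose $\xi_s$ so that, just before the projection, $x_1>0$ and
\begin{equation}\label{eq:xi}
0<\kappa_\lambda(x)-\tau<\lambda_1\delta/(4T).
\end{equation}
The other entries lie in $[0,n\delta]$. So these conditions describe a nonempty open interval of values $\xi_s$, on which $2n^2\delta\le x_1\le4n^2\delta$.

Let $\mu_s=(\kappa_\lambda(x)-\tau)/M(x)$. Since $M(x)\ge\lambda_1^2$, a move of length $\mu_s$ lowers each entry by less than $\delta/(4T)$. By induction, no entry other than $x_1$ ever falls more than $\delta/4$ below the value assigned to it. Hence no gap closes, and by Lemma \ref{lem:move} the projection is exactly this move. The sequence is $\epsilon$-separated and $R\le4n^2\delta T$, so $\ell=O(\log T)$.

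Fix a round. Let $K$ be the field generated by $\lambda$, $\tau$, the algorithm's constants, and the arguments of all requests before the round. It contains the entries of $x$ and all numbers stored at the start of the round. Since $K$ is countable, we can choose $\xi=(\xi_1,\ldots,\xi_N)$ algebraically independent over $K$, subject to \eqref{eq:xi}.

The order of the entries does not depend on this choice. By induction on $s$, the number $\mu_s$ is an affine function of $\xi_1,\ldots,\xi_s$ with coefficients in $K$, and the coefficient of $\xi_s$ is $\lambda_1/M(x)\ne0$. Thus the linear part of $\xi\mapsto(\mu_1,\ldots,\mu_N)$ is an invertible triangular matrix $B$ over $K$. During the $s$th projection, $f_{eN}$ has rank $1+s+eN$. The answers $y_s$ in item 1 and $w_e$ in item 2 therefore satisfy
\begin{equation}\label{eq:answers}
y_s=y_{s-1}+\xi_s-\lambda_1\mu_s,\qquad w_e=w_e^0-\sum_{s=1}^NA_{es}\mu_s,\qquad A_{es}=\lambda_{1+s+eN},
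\end{equation}
where $y_0,w_e^0\in K$. The entries of $A$ are $N^2$ weights with distinct indices, all greater than one.

Suppose that the algorithm answers exactly and performs $t$ arithmetic operations during items 1 and 2. Consider the at most $2t+2N$ numbers that occur there as operands or as answers. Discard those that are some $\xi_s$ or are the result of one of these $t$ operations. The remaining numbers belong to $K$. They generate a subfield $F$ of transcendence degree at most $2t+2N$, and all the answers lie in $F(\xi)$.

A polynomial $\varphi\in K[\xi]$ that lies in $F(\xi)$ has its coefficients in $F$. To see this, write $\varphi\psi=\chi$ with $\psi,\chi\in F[\xi]$ and $\psi\ne0$. Apply an $F$-linear projection $\pi:K\to F$ to the coefficients. We obtain $\pi(\varphi)\psi=\chi$, whence $\varphi=\pi(\varphi)$.

Applied to the answers in \eqref{eq:answers}, this shows that $\lambda_1B$ and $AB$ have entries in $F$. So does
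\[
A/\lambda_1=(AB)(\lambda_1B)^{-1}.
\]
The $N^2$ entries of $A/\lambda_1$ are algebraically independent. Hence $2t+2N\ge N^2$, and summing over the rounds gives $\Omega(T\sqrt n)$ operations.

For proximal steps, replace the pair {\sc Add}$(1,\xi_s)$, {\sc Project}$(\tau)$ by {\sc Prox}$(\xi_s)$, with $0<\xi_s<\delta/(4T\lambda_1)$. Then $\mu_s=\xi_s$, and the answers $w_e$ show directly that $A$ has entries in $F$. The conclusion is the same.
\end{proof}

Our algorithm is exact on these sequences. For $T$ polynomial in $n$, Theorems \ref{thm:prox} and \ref{thm:lower} therefore match up to logarithmic factors. The lower bound concerns exact answers and does not apply to algorithms that only approximate.

We have not proved a larger lower bound for projected steps. The next result shows what an improvement of Corollary \ref{cor:slow} would entail.

\begin{proposition}\label{prop:tensor}
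Let $\mathcal A\subseteq[N]^3$ and $J\ge1$. In $O(N^3)$ operations one can construct weights in dimension $n=\Theta(N^3)$, a radius $\tau$, and $n$ initial {\sc Add} requests with the following property. For each of $J$ online queries $U_1,U_2,U_3\subseteq[N]$, the number
\[
|\mathcal A\cap(U_1\times U_2\times U_3)|
\]
can be found with $O(N)$ requests {\sc Add}, {\sc Read}, {\sc Project}$(\tau)$ and $O(N^2)$ other operations. The resulting sequence is slow and $1$-separated, and $R$ is bounded by a polynomial in $N$ and $J$.
\end{proposition}

A cost of $n^{2/3}$ per request corresponds to $N^3$ per query, which is the cost of scanning the tensor. If projected steps were as cheap as proximal steps, the amortized cost of a query would fall to about $N^{5/2}$. Jin and Xu \cite{JinXu} conjectured, for the word RAM, that no bound $O(N^{3-\gamma})$ with $\gamma>0$ is possible. Related conjectures have recently been refuted \cite{AVW}, so we offer Proposition \ref{prop:tensor} only as a reduction and do not claim that it separates the two problems.

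\section{Conclusion}\label{sec:con}
We have shown that sparse projected and proximal gradient steps take sublinear amortized time for every OWL1 norm. For exact computation with generic weights and polynomially separated iterates, the optimal exponent is $1/2$ for proximal steps. For projected steps it lies between $1/2$ and $3/4$, and its value remains open. It is also open whether the factor $\ell$ can be removed. Our analysis assumes exact arithmetic, and we have not studied the method in floating point.

\section{Appendix}
\noindent{\bf Proof of Proposition \ref{prop:tensor}.}
We first give a reduction that uses {\sc Prox} and may ask for the value of $\kappa_\lambda(x)$. We then simulate both by projections.

\emph{The weights.} Let $m=5N+2$ and $n'=N^2m+m-1$. Identify $(i,j)\in[N]^2$ with $e=(i-1)N+j$. For $0\le\sigma<m$, put $A(e,\sigma)=1$ if
\[
\sigma=i+2j+1,\qquad\mbox{or}\qquad\sigma=i+2(N+l)+1\ \mbox{ with }(i,j,l)\in\mathcal A,
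\]
and put $A(e,\sigma)=0$ otherwise. For $0\le e\le N^2$ and $r\in[n']$, define
\[
\Xi_{em+\sigma}=\sum_{e'=1}^eA(e',\sigma),\qquad\lambda_r=2N^2(n'+1-r)+\Xi_r-\Xi_{r-1}.
\]
As $0\le\Xi_r\le N^2$, these weights are positive and nonincreasing. Their sum over the ranks $(e-1)m+\sigma+1,\ldots,em+\sigma$ equals $\theta(e,\sigma)+A(e,\sigma)$, where $\theta$ is a known affine function.

\emph{The iterate.} Form $N^2$ groups of $m$ entries, ordered by $e$, and keep $m-1$ spare entries. Let $D=4JNm\lambda_1$. Assign to the groups and the spares distinct positive multiples of $D$, leaving $m$ multiples available for spares above, between and below the groups. Load the entries in decreasing order. A spare is relocated by adding a multiple of $D$.

We shall issue {\sc Prox}$(m)$ at most $JN$ times. So no entry falls more than $D/4$ below its assigned value, and each such request is a single move. If $\sigma$ spares lie above group $e$, the move lowers its level by $\theta(e,\sigma)+A(e,\sigma)$. We track the values and ranks of the spares directly, in $O(N)$ operations per request, and subtract their contribution from each norm.

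\emph{A query.} For $s\in[2N]$, let configuration $s$ have
\[
\sigma_i(s)=i+2s+{\bf 1}[i\in U_1]
\]
spares above the groups $(i,1),\ldots,(i,N)$. This is possible because $\sigma_i(s)$ is nondecreasing in $i$ and at most $m-1$. Any configuration is reached with $O(N)$ relocations, and changing $s$ by one takes two relocations.

Ask for the norm in the configurations $N+l$, $l\in U_3$. Issue {\sc Prox}$(m)$ in the configurations $s\in U_2$. Then ask for the same norms again. These three sweeps take $O(N)$ requests. By the definition of $A$, the contribution of the groups to the sum of the norms has dropped by
\begin{equation}\label{eq:drop}
\sum_e(Y_e^0+Y_e^1)(Z_e^0+Z_e^1),
\end{equation}
where, for $e=(i,j)$,
\begin{align*}
Y_e^0&=\sum_{s\in U_2}\theta(e,\sigma_i(s)),&Y_e^1&={\bf 1}[i\in U_1,\ j\in U_2],\\
Z_e^0&=\sum_{l\in U_3}\theta(e,\sigma_i(N+l)),&Z_e^1&={\bf 1}[i\in U_1]\cdot|\{l\in U_3\mid(i,j,l)\in\mathcal A\}|.
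\end{align*}
The required count is $\sum_eY_e^1Z_e^1$. Because $\theta$ is affine, all the numbers $Y_e^0,Y_e^1,Z_e^0$ can be computed in $O(N^2)$ operations. For fixed $i$, the number $Y_e^0$ is affine in $j$. Hence $\sum_eY_e^0Z_e^1$ also costs $O(N^2)$, once we have precomputed, for each $(i,l)$, the number and the sum of the indices $j$ with $(i,j,l)\in\mathcal A$. The count now follows from \eqref{eq:drop}.

\emph{Simulation by projections.} Let $X$ be two more than the largest multiple of $D$ available above, and let $\omega=100JN^2n'\lambda_1^2X$. Add an entry $x_0$, loaded first with the value $X$. Use the weights $(\omega,\lambda)$ in dimension $n=n'+1$, and the radius $\tau=\omega X$. We continue to write $x$ for the other $n'$ entries. Note that $\kappa_\lambda(x)\le\omega$ and $m\norm\lambda^2\le\omega$.

Suppose that $x_0\in[X-1,X]$. Take $\mu=m$ to simulate {\sc Prox}$(m)$, and $\mu=0$ to obtain the norm. Issue {\sc Add}$(0,\mu\omega+2)$, {\sc Project}$(\tau)$ and {\sc Read}$(0)$. The Newton step of this projection has length
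\[
\mu'=\frac{\mu\omega^2+\zeta\omega}{\omega^2+M(x)}\qquad\mbox{for some }\zeta\in[1,3].
\]
Since $\mu M(x)\le\omega$, we have $0\le\mu'-\mu\le3/\omega$.

There are at most $3JN$ simulated steps. So every entry of $x$ stays within $9JN\lambda_1/\omega<1$ of its value in the reduction above, and no gap of $x$ closes. After a move of length $\mu'$ we have $\omega x_0+\kappa_\lambda(x)=\tau$. Thus $x_0\in[X-1,X]$ again, and $x_0$ is still the largest entry. By Lemma \ref{lem:move}, this move is the projection.

The answer to {\sc Read}$(0)$ gives $\kappa_\lambda(x)=\omega(X-x_0)$. It differs from the norm in the reduction above by at most $9JNn'\lambda_1^2/\omega<1/(10N)$. The count is a signed sum of at most $2N$ norms and of known numbers. We therefore obtain it with error below $1/5$, and a binary search rounds it to the correct integer.

All values are polynomial in $N$ and $J$, and all gaps are at least one. Only the $m-1$ spares change their places in the order. Hence the position of a group that receives no {\sc Add} varies by less than $m=O(n^{1/3})$, and the sequence is slow. \qed

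\end{document}
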